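\documentclass{llncs}
\usepackage{amsmath,amsfonts}

\newtheorem{defn}{Definition}
\newtheorem{theorem1}[defn]{Theorem}

\title{A short hardness proof for ``almost-stable'' matchings with couples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In the Hospitals / Residents problem with Couples, {\sc min bp hrc} asks for a matching with as few blocking pairs as possible. Manlove, McBride and Trimble stated that this problem is NP-hard and, unless P=NP, cannot be approximated within $n_1^{1-\varepsilon}$ for any $\varepsilon>0$, where $n_1$ is the number of residents, even if every couple lists one hospital pair and every capacity is 1. Cs\'aji, Manlove, McBride and Trimble later reported an error in the argument, and proved the theorem by a reduction from a restricted stable marriage problem with ties. We give a short proof directly from Satisfiability, adapting a roommates construction of Chen and Schlotter. Its only external ingredient is Cook's theorem. It applies even when every single resident lists just one hospital, and also when there are no single residents. We also give a short proof that the problem is solvable in polynomial time when every couple lists one pair and all other lists have length at most 2.
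\end{abstract}

\section{Introduction}

\noindent\textbf{The Hospitals / Residents problem.}
The \emph{Hospitals / Residents problem} ({\sc hr}) of Gale and Shapley \cite{GS62} describes the centralised allocation of junior doctors to posts. There are $n_1$ \emph{residents}, each of whom strictly ranks a set of \emph{acceptable} hospitals. Each hospital strictly ranks its applicants and has a positive number of posts, its \emph{capacity}. A \emph{matching} assigns each resident to at most one acceptable hospital without exceeding any capacity. It is \emph{stable} if no resident and hospital would both gain by being assigned to each other. In {\sc hr} a stable matching always exists \cite{GS62}.

\medskip
\noindent\textbf{The Hospitals / Residents problem with Couples.}
In the \emph{Hospitals / Residents problem with Couples} ({\sc hrc}), some residents form disjoint \emph{couples} and the rest are \emph{single}. A couple $(r,r')$ ranks a set of acceptable hospital pairs. A matching must either leave both members unassigned, or assign $r$ to $h$ and $r'$ to $h'$ for one of these pairs $(h,h')$.

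As in \cite{MMT17}, the prefix $(\alpha,\beta,\gamma)$ indicates that the lists of single residents, couples and hospitals have length at most $\alpha$, $\beta$ and $\gamma$ respectively, with $\infty$ meaning no bound. All our results have $\beta=1$. An assigned couple then has no reason to move, and the stability definition of McDermid and Manlove takes the following form.

\begin{defn}[\cite{MM10}, for $\beta=1$]
\label{def:bp}
Let $M$ be a matching. A post is \emph{open} to an applicant $r$ if it is vacant or its hospital prefers $r$ to its holder. A \emph{blocking pair} of $M$ consists of either
\begin{enumerate}
\item a single resident $r$ and an acceptable hospital $h$, where $r$ is unassigned or prefers $h$ to his current hospital, and $h$ has a post open to $r$; or
\item an unassigned couple $(r,r')$ and its acceptable pair $(h,h')$, where some post of $h$ is open to $r$ and a different post, belonging to $h'$, is open to $r'$.
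\end{enumerate}
We write $bp(M)$ for the set of blocking pairs, and call $M$ \emph{stable} if $bp(M)=\emptyset$.
\end{defn}

\noindent\textbf{Existing algorithmic results for {\sc hrc}.}
Once couples are present there may be no stable matching \cite{Rot84}, and the existence question is NP-complete \cite{Ron90}, even for $(0,2,2)$-{\sc hrc} \cite{BMM14}. For $(\infty,1,\infty)$-{\sc hrc}, however, Cs\'aji et al.\ \cite[Theorem 11]{CMMT24} showed how to find a stable matching, or report that there is none, in polynomial time.

\medskip
\noindent\textbf{Most-stable matchings.}
A matching is \emph{most-stable} if it minimises $|bp(M)|$, and {\sc min bp hrc} is the problem of finding one. The main theorem of Manlove et al.\ \cite{MMT17} states that $(\infty,1,\infty)$-{\sc min bp hrc} with unit capacities is NP-hard, and has no polynomial-time $n_1^{1-\varepsilon}$-approximation for any $\varepsilon>0$ unless P=NP.

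Their argument amplifies a claimed NP-completeness result for $(\infty,1,\infty)$-{\sc hrc}. Cs\'aji et al.\ \cite[footnote 1]{CMMT24} pointed out that this intermediate claim is erroneous, in view of the algorithm just mentioned. They re-established the theorem, with $n_1$ replaced by the total length of the hospitals' lists \cite[Theorem 29]{CMMT24}. Theirs is the only valid earlier proof that we know of. It starts from a restricted case of {\sc com smti}, the problem of deciding whether a stable marriage instance with ties and incomplete lists has a complete stable matching. The NP-completeness of that case requires a separate reduction.

\medskip
\noindent\textbf{Contribution of this work.}
We prove the theorem by one reduction from unrestricted Satisfiability ({\sc sat}), whose NP-completeness \cite{Coo71} is all that we assume. No intermediate matching problem, ties or bounds on occurrences are needed. The hospitals' preferences take four lines to write down, and all couples are generated by one rule. Every resident applies to exactly one hospital, so the bound in terms of total list length is obtained as well.

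Section \ref{sec:results} states the result and Appendix \ref{sec:inapprox} gives the full proof. Appendix \ref{sec:algs} contains a short, independent proof of the companion result of \cite{MMT17} that $(2,1,2)$-{\sc min bp hrc} is solvable in polynomial time.

\medskip
\noindent\textbf{Related work.}
The closest construction to ours is due to Chen and Schlotter \cite[Theorem 3]{CS25}, who studied the problem of adding agents to a roommates instance so that it has a stable matching. They reduce from Independent Set, using selector agents that lie in preference triangles and vertex agents that rank their neighbours above the selectors. We take this pattern from them. The triangle goes back to Gale and Shapley \cite{GS62} and is used as a forcing device in \cite{MMT17}. Replicating couples to make a violation expensive appears in \cite{CMMT24}, and encoding {\sc sat} as the choice of one literal occurrence per clause is due to Karp \cite{Kar72}.

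What we add is the way these pieces are combined. A single resident at the head of a vertex's list simulates the absence of that vertex, so that selecting the vertex costs exactly one blocking pair. Grouping the vertices by clauses removes all competition between selectors.

For blocking pair minimisation in the roommates problem itself, see \cite{ABM06,BMM12,CHSY18}.

\section{Complexity results for {\sc min bp hrc}}
\label{sec:results}

Our main result concerns instances in which no resident has a choice of hospital.

\begin{theorem1}
\label{thm:main}
With all capacities equal to 1, $(1,1,\infty)$-{\sc min bp hrc} is NP-hard. Unless P=NP, there is no $\varepsilon>0$ for which it can be approximated in polynomial time within $n_1^{1-\varepsilon}$, where $n_1$ is the number of residents. Both statements remain true if there are no single residents.
\end{theorem1}

These instances belong to $(\infty,1,\infty)$-{\sc min bp hrc}, so Theorem \ref{thm:main} contains the theorem of \cite{MMT17}. Their hospitals' lists have total length exactly $n_1$, which gives the bound of \cite{CMMT24}.

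The proof, in Appendix \ref{sec:inapprox}, regards a couple as an edge between two hospitals and makes $B$ copies of every edge. In a matching with fewer than $B$ blocking pairs, a triangle forces each clause to select a literal, and edges between complementary literals force the selections to be consistent. A consistent selection, on the other hand, costs only one blocking pair per clause.

The construction needs long hospital lists. When all lists are very short, the problem decomposes into paths and cycles, and we obtain the following in Appendix \ref{sec:algs}.

\begin{theorem1}[\cite{MMT17}]
\label{thm:212}
A most-stable matching in an instance of $(2,1,2)$-{\sc hrc}, with arbitrary capacities, can be found in polynomial time.
\end{theorem1}

\section{Concluding remarks}

The reduction separates instances with at most $m$ blocking pairs from those with at least $B$, where $m\geq 1$ is the number of clauses. It never has to distinguish zero blocking pairs from one, and so it is consistent with the algorithm of \cite{CMMT24}.

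That algorithm also shows that the exponent in Theorem \ref{thm:main} is best possible. In $(1,1,\infty)$-{\sc hrc} every matching has at most $n_1$ blocking pairs. Returning a stable matching if there is one, and the empty matching otherwise, is therefore an $n_1$-approximation.

\appendix

\section{Inapproximability result for $(1,1,\infty)$-{\sc min bp hrc}}
\label{sec:inapprox}

\begin{proof}[of Theorem \ref{thm:main}]
Let $\varphi$ be a CNF formula with $m\geq 1$ non-empty clauses, and let $B$ be a positive integer, to be fixed later. Let $V_j$ be the set of literal occurrences in clause $j$, and let $V$ be the disjoint union of the $V_j$. For $v\in V$, let $N(v)$ be the set of occurrences of the literal complementary to $v$.

We build an instance $I$ whose hospitals, all of capacity 1, are the elements of $V$ together with $x_j,y_j,z_j$ $(1\leq j\leq m)$. For each $v\in V$ there is a single resident $s_v$ who lists only $v$. The hospitals' lists are given in Figure \ref{fig:lists}.

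\begin{figure}[h]
\[
\begin{array}{rll}
v:   & ~s_v \quad N(v) \quad x_j \qquad & (1\leq j\leq m,\ v\in V_j)\\[1mm]
x_j: & ~V_j \quad y_j \quad z_j         & (1\leq j\leq m)\\[1mm]
y_j: & ~z_j \quad x_j                   & (1\leq j\leq m)\\[1mm]
z_j: & ~x_j \quad y_j                   & (1\leq j\leq m)
\end{array}
\]
\caption{Hospitals' lists in $I$, best first. Sets are listed in any order, and each hospital appearing in a list stands for a block of $B$ residents.}
\label{fig:lists}
\end{figure}

In the figure, a hospital $g$ lists a hospital $h$ exactly when $h$ lists $g$. Call such a pair $\{g,h\}$ an \emph{edge}, and let $E$ be the set of edges. For each edge $\{g,h\}$, create $B$ couples $(r_{gh}^t,r_{hg}^t)$ $(1\leq t\leq B)$, each listing only $(g,h)$. The entry $h$ in the list of $g$ stands for $r_{gh}^1,\dots,r_{gh}^B$ in this order, and likewise with $g$ and $h$ exchanged. A matching \emph{joins} $g$ to $h$ if it assigns one of these couples. We claim that:
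\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, then some matching has at most $m$ blocking pairs;
\item[(ii)] if some matching has fewer than $B$ blocking pairs, then $\varphi$ is satisfiable.
\end{enumerate}

For (i), fix a satisfying assignment and choose a true occurrence $v_j\in V_j$ for each $j$. Join $x_j$ to $v_j$ and $y_j$ to $z_j$, always using the couple with $t=1$. Assign $s_v$ to $v$ for every unchosen $v\in V$.

Each $y_j$ and each unchosen $v$ has its first choice, so no couple on an edge at one of these hospitals blocks. No two chosen occurrences are complementary, so the only other edges are $\{x_j,v_j\}$ and $\{x_j,z_j\}$ $(1\leq j\leq m)$. But $x_j$ prefers its assignee to all its other applicants from these two edges. Hence no couple blocks. Only the $m$ unassigned single residents remain, and each lies in at most one blocking pair.

\medskip
Conversely, for (ii), let $M$ be a matching with $|bp(M)|<B$. For an edge $\{g,h\}$, say that $g$ \emph{wants} $h$ if $g$ is empty or its assignee comes after the whole block $h$ in its list. No two hospitals want each other, since otherwise all $B$ couples on their edge would be unassigned and would block $M$.

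Suppose that some $x_j$ is not joined to a member of $V_j$. Then $x_j,y_j,z_j$ can be filled only by being joined to one another, so one of the three, say $h$, is empty. Let $g$ be its predecessor in the cycle $x_j\to y_j\to z_j\to x_j$. Then $g$ is either empty or joined to the third hospital, which it ranks below $h$. So $g$ and $h$ want each other, a contradiction.

Thus each $x_j$ is joined to some $v_j\in V_j$. Since $x_j$ is last in the list of $v_j$, the hospital $v_j$ wants every member of $N(v_j)$. Hence no two of $v_1,\dots,v_m$ are complementary, and making all of them true satisfies $\varphi$.

\medskip
It remains to choose $B$. It suffices to consider a fixed $\varepsilon$ with $0<\varepsilon<1$. Let $L=2|V|+2|E|$, which exceeds $m$ and does not depend on $B$, and put $B=L^{\lceil 2/\varepsilon\rceil}$. Then $I$ can be built in polynomial time. As $B>m$, (i) and (ii) give NP-hardness. Moreover $n_1\leq LB$ and $B^{\varepsilon}\geq L^2$, so
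\[
m\,n_1^{1-\varepsilon} \;<\; L\,(LB)^{1-\varepsilon} \;\leq\; L^2B^{1-\varepsilon} \;\leq\; B.
\]
By (i) and (ii), an $n_1^{1-\varepsilon}$-approximation algorithm therefore returns a matching with fewer than $B$ blocking pairs if and only if $\varphi$ is satisfiable. If it runs in polynomial time, then P=NP.

Finally, to dispense with single residents, replace each $s_v$ by a couple $(s_v,s'_v)$ listing only $(v,v')$, where $v'$ is a new hospital of capacity 1 listing only $s'_v$. Since $v'$ is empty whenever $s_v$ is unassigned, the matchings and their blocking pairs correspond exactly to those of $I$. The bound $n_1\leq LB$ still holds. \qed
\end{proof}

\section{An efficiently solvable variant of {\sc min bp hrc}}
\label{sec:algs}

We use standard dynamic programming on paths and cycles. The same decomposition is familiar from roommates instances with lists of length at most 2 \cite{BMM12}.

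\begin{proof}[of Theorem \ref{thm:212}]
An \emph{application} is a single resident with an acceptable hospital, or a couple with its acceptable pair. Its \emph{ends} are the resident and the hospital in the first case, and the one or two hospitals in the second. Call two applications \emph{adjacent} if they share an end. Every application has at most two ends, and every end belongs to at most two applications. The components of the adjacency graph are therefore paths and cycles.

For a set $M$ of applications and an application $a$, let $f_a=\infty$ if an end of $a$ is overloaded by $M$, that is, a single resident is assigned twice or a capacity is exceeded. Otherwise let $f_a=1$ if $a$ meets a blocking condition of Definition \ref{def:bp}, and $f_a=0$ if not. Then $\sum_a f_a$ equals $|bp(M)|$ when $M$ is a matching and is infinite otherwise. Also, $f_a$ depends only on which of $a$ and its neighbours belong to $M$. We may thus minimise the sum on each component separately.

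List a component in order as $a_1,\dots,a_k$, and let the bit $u_i$ indicate whether $a_i\in M$. If $k\leq 2$, try all possibilities. Otherwise $f_{a_i}$ is a function of $(u_{i-1},u_i,u_{i+1})$, with indices modulo $k$. Fix one of the four values of $(u_1,u_2)$. For $i=3,\dots,k$, tabulate the least value of $f_{a_2}+\dots+f_{a_{i-1}}$ for each value of $(u_{i-1},u_i)$. Each table is obtained from the previous one in a constant number of operations. Add $f_{a_k}+f_{a_1}$ to the entries of the last table, take the minimum over these entries and over $(u_1,u_2)$, and trace back to recover $M$. This takes $O(k)$ operations. \qed
\end{proof}

\end{document}
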